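# The square-root barrier for spectral ordering of random linear graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random linear graph has $n$ vertices in a hidden order, and vertices fewer than $n/2$ places apart are joined independently with a fixed probability $p\in(0,1)$. Rocha, Janssen and Kalyaniwalla showed that sorting the second adjacency eigenvector leaves $O(n^{9/5})$ inverted pairs. We prove that the true number is $(c_p+o(1))n^{3/2}\log n$, with $c_p$ explicit. Our main result is a lower bound with the same exponent. Every adaptive algorithm that multiplies the adjacency matrix by $n^{o(1)}$ vectors with $n^{o(1)}$-bit integer entries leaves at least $n^{3/2-o(1)}$ inverted pairs with high probability. So does every estimator that sees only $n^{o(1)}$ leading eigenpairs, even if the noise in their entries is as small as $\exp(-n^{o(1)})$. Polynomially many products do lower the exponent.

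## 1. Introduction

In many networks the vertices have positions on a line, and only nearby vertices can be linked. Seriation is the task of reading the order of the positions from the links. The standard approach is spectral: compute an eigenvector of a matrix attached to the graph, and sort its entries [2].

Rocha, Janssen and Kalyaniwalla [14] analysed this approach for random linear graphs, in which vertices fewer than $n/2$ places apart are joined with probability $p$. Although the matrix of edge probabilities is not of low rank, they found that its second eigenvector already encodes the order. They bounded the number of inverted pairs by $O(n^{9/5})$, and gave an example showing that their perturbation estimate alone cannot yield less than $n^{8/5}$. We ask how accurate their algorithm really is, and whether more eigenvectors, or a cleverer use of them, would do better.

Later work treats more general kernels. Natik and Smith [13] obtained total displacement $O(n^{5/3+\epsilon})$ for the Fiedler vector. For bi-Lipschitz kernels, the minimax maximum displacement has order $\sqrt{n\log n}$ [6, 8]. Cai and Ma [3] showed that spectral seriation is suboptimal for exact recovery over a class of noisy Toeplitz matrices.

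The closest work is that of Janssen and Smith [10], extended in [9]. For uniformly random positions and a band narrower than half the line, they gave a combinatorial algorithm with maximum displacement $n^{\epsilon}$. Thus a band with a sharp edge carries much more information than a Lipschitz kernel. They also showed that random positions cannot be estimated to much better than $n^{-1/2}$. That limits guarantees derived from position estimates, but it does not bound the error of an ordering. To our knowledge, no earlier result prevents a few eigenvectors from giving a nearly linear number of inversions.

We prove such a result in the matrix–vector query model of [16], with bounded precision. Lower bounds for adaptive queries often rely on the rotation invariance of Gaussian matrices [15, 16], which is not available here. Moreover, the answers are exact integers, so an algorithm may exploit their arithmetic structure. We show that a typical edge at the boundary of the band can be traded for changes inside the band, without altering any answer. There are so many ways to make the trade that nearly $\sqrt n$ boundary edges at a vertex can be removed unnoticed.

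The proof combines entropy increments, a weighted form of the switching method [11], and Assouad's reduction [18]. The use of many independent blocks to absorb a translation is in the spirit of Mineka's coupling [12].

## 2. Problem statement and main results

Fix $p\in(0,1)$ and put $q=1-p$. Let $\sigma^*:[n]\to[n]$ be a uniformly random bijection, giving the position of each vertex. A pair of distinct vertices is *eligible* if their positions differ by at most the bandwidth $w$. Eligible pairs become edges independently with probability $p$, and there are no other edges. We write $A$ for the adjacency matrix, $M=\mathbb E[A\mid\sigma^*]$ for the model matrix, and $E=A-M$.

The *half-band model* has $n=2s$ and $w=s-1$. This is the band whose spectrum is computed in [14]. Eigenvalues are listed by decreasing absolute value.

> **Algorithm 1** ([14]). Sort the vertices by the entries of an eigenvector for $\lambda_2(A)$.

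The *Kendall distance* between two orders is the number of pairs on which they disagree. The *footrule* is the sum of the displacements of all vertices. Diaconis and Graham [4] proved that
$$\text{Kendall distance}\le\text{footrule}\le 2\cdot\text{Kendall distance}.\tag{2.1}$$
Since the graph cannot distinguish an order from its reversal, the error $D(\sigma)$ is the Kendall distance from $\sigma^*$ to the nearer of $\sigma$ and its reversal. Constants may depend on $p$ and on the parameter $\delta$ below. "With high probability" means with probability tending to $1$.

A *$(K,b)$-algorithm* accesses the graph through $K$ queries. In each it chooses $v\in\mathbb Z^n$ with $\|v\|_\infty<2^b$ and receives $Av$. It may be adaptive and randomized, it knows $n,w,p$, and its computing time is unlimited. Put
$$B=K(b+\log_2 2n).$$
Some limit on $b$ is necessary, since the single query $v_j=2^j$ reveals $A$.

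**Theorem 1.** *Fix $\delta>0$. Let $\delta n\le w\le n/2$ and $B\le n^{1/14}$. With high probability, the output $\sigma$ of any $(K,b)$-algorithm satisfies*
$$D(\sigma)\ge n^{3/2}/B^7 .$$

One query gives the degrees, after which a product with the Laplacian also costs one query. So the theorem covers power and Lanczos iterations on either matrix, in fixed-point arithmetic, followed by any processing of their output. It also yields a statement about the eigenvectors themselves.

Take $\lambda_1(A),\dots,\lambda_K(A)$ and corresponding unit eigenvectors with independent uniform signs. Add independent noise, uniform on $[-\varepsilon,\varepsilon]$, to each of these $K(n+1)$ numbers. Call the result the *$(K,\varepsilon)$-spectral data*.

**Theorem 2.** *In the half-band model, let $0<\varepsilon\le1$, put $\ell=\log(n/\varepsilon)$, and suppose $K\ell^3\le n^{1/15}$. With high probability, any order $\sigma$ computed from the $(K,\varepsilon)$-spectral data satisfies*
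$$D(\sigma)\ge c\,n^{3/2}/(K\ell^3)^7,$$
*where $c>0$ is a constant.*

Algorithm 1 attains the exponent $3/2$.

**Theorem 3.** *In the half-band model, the output of Algorithm 1 satisfies*
$$\frac{D(\sigma)}{n^{3/2}\log n}\longrightarrow\frac1{4\pi^{3/2}}\sqrt{\frac qp}\qquad\text{in probability}.$$

Some polynomial loss in $K$ is unavoidable in Theorem 1.

**Theorem 4.** *In the half-band model, let $1\le K\le\sqrt n/\log n$. There is an algorithm that queries $K+O(1)$ vectors in $\{0,1\}^n$ and has $\mathbb E D(\sigma)=O(n^{3/2}/\sqrt K)$.*

For $K=1$, this algorithm already beats the eigenvector by a factor of order $\log n$. For the largest $K$ it gives $n^{5/4+o(1)}$, so the barrier is not caused by a lack of information in the graph.

Sections 3 and 4 collect the spectral facts. Section 5 contains the switching argument and can be read independently. The four theorems are proved in Section 6. Unless stated otherwise, we name vertices by their positions in the analysis.

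## 3. The spectrum of the model matrix

This section and the next concern the half-band model. Since $E$ is symmetric with independent, centred, bounded entries above the diagonal, $\|E\|=O(\sqrt n)$ with high probability [17, Section 4.4].

List the set $\{2\operatorname{arccot}3,\ \pi/2\}+2\pi\mathbb Z$ as $\omega_1,\omega_2,\dots$, by increasing absolute value. Then $\omega_2=\pi/2$, $|\omega_k|\asymp k$ and $|\omega_{k+1}|-|\omega_k|>0.9$.

**Lemma 5.** *With high probability, uniformly for $k\le n^{1/5}$,*
$$\lambda_k(A)=ps/\omega_k+O(\sqrt n).\tag{3.1}$$
*The same estimate holds for $M$. An eigenvector of $M$ for $\lambda:=\lambda_2(M)\sim pn/\pi$ is given by*
$$v_j=-v_{n+1-j}=\cos\big((j-\tfrac12)\theta\big)\quad(j\le s),\qquad\theta=\frac\pi{n+1}.$$

*Proof.* Consider the operator on $L^2[0,2]$ with kernel $\mathbf 1\{|x-y|<1\}$. It commutes with reflection, so we may take eigenfunctions with $f(2-x)=\pm f(x)$. The equation for the eigenvalue $1/\omega$ is
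$$f(x)=\omega\Big(\int_0^1f\pm\int_{1-x}^1f\Big),\qquad 0\le x\le1.$$
Equivalently, $f'(x)=\pm\omega f(1-x)$ and $f(0)=\omega\int_0^1f$. The first condition implies $f''=-\omega^2f$, and its solutions are the multiples of $\cos\omega(x-\frac12)\pm\sin\omega(x-\frac12)$. The second then reads $\cot(\omega/2)=2\pm1$. So the nonzero eigenvalues are the numbers $1/\omega_k$, and they are simple.

View $M/p+I$ as a step kernel with cells of side $1/s$. It differs from the kernel above on a set of measure $O(1/n)$, hence by $O(n^{-1/2})$ in operator norm. Weyl's inequality, applied to the positive and negative eigenvalues separately, gives (3.1) for $M$ and for $A$. The indexing is preserved because the gaps are at least $cn/k^2\gg\sqrt n$.

Finally, for $i\le s$,
$$\sum_{j<i+s}v_j=\sum_{j\le s-i+1}v_j=\frac{\sin((s-i+1)\theta)}{2\sin(\theta/2)}=\frac{v_i}{2\sin(\theta/2)}.$$
By symmetry, $v$ is an eigenvector of $M$ with eigenvalue $p/(2\sin(\theta/2))-p\sim ps/\omega_2$. ∎

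## 4. The leading eigenvectors of the random graph

We first describe the second eigenvector entry by entry, using a leave-one-out argument as in [1].

**Lemma 6.** *With high probability, some eigenvector $y$ for $\lambda_2(A)$ satisfies*
$$\|y-v-Ev/\lambda\|_\infty=O(\sqrt{\log n}/n).$$

*Proof.* Suppose $\|E\|=O(\sqrt n)$ and put $\hat\lambda=\lambda_2(A)$. The eigenvalues of $M$ on $v^\perp$ are at distance at least $cn$ from $\lambda$ and $\hat\lambda$. In particular, the eigenvector for $\hat\lambda$ is not orthogonal to $v$, and we scale it as $v+z$ with $z\perp v$.

Let $G(t)$ equal $(t-M)^{-1}$ on $v^\perp$ and zero on $v$, and put $G=G(\lambda)$. Then $\|G\|=O(1/n)$ and $\|G(\hat\lambda)-G\|=O(n^{-3/2})$. The eigenvalue equation gives $z=G(\hat\lambda)E(v+z)$. Hence $\|z\|=O(1)$, and $z=GEv+z'$ with $\|z'\|=O(n^{-1/2})$. Therefore
$$\hat\lambda(v+z)=\lambda v+Ev+Az'+MGEv+EGEv.$$
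It suffices to bound the entries of the last three terms by $O(\sqrt{\log n})$.

The entries of $Az'$ are $O(1)$ by Cauchy–Schwarz. Each entry of $MGEv$ has the form $a^TEv$, with $a$ deterministic and $\|a\|\|v\|=O(1)$, so Hoeffding's inequality applies.

For the last term, let $E_i$ be the $i$th column of $E$, and let $E^{(i)}$ be $E$ with row and column $i$ set to zero. The vector $GE^{(i)}v$ has norm $O(1)$ and is independent of $E_i$. So $E_i^TGE^{(i)}v=O(\sqrt{\log n})$, again by Hoeffding's inequality. Also
$$\|(E-E^{(i)})v\|\le|E_i^Tv|+\|E_i\|=O(\sqrt{n\log n}),$$
which gives $E_i^TG(E-E^{(i)})v=O(\sqrt{\log n})$. With high probability these bounds hold for all $i$. ∎

Next we simulate the spectral data by randomized subspace iteration [7].

**Lemma 7.** *Under the hypotheses of Theorem 2, there is a query algorithm with $B=O(K\ell^3)$ whose output, jointly with $\sigma^*$, is within $o(1)$ in total variation of the $(K,\varepsilon)$-spectral data.*

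*Proof.* Choose $K'=O(K)$ with $|\omega_{K'+1}|\ge3|\omega_K|$. Let $Z$ be an $n\times K'$ standard Gaussian matrix, and round $n^4Z$ to an integer matrix $\Omega$. With high probability its entries are at most $n^5$ in absolute value. Otherwise we give up.

Call an adjacency matrix *good* if it satisfies (3.1), with a fixed constant, and the matrix $U$ of its $K'$ leading unit eigenvectors has $s_{\min}(U^T\Omega)\ge1$. Here $s_{\min}$ is the least singular value.

The matrix $A$ is good with high probability. Indeed, $U^TZ$ is a square standard Gaussian matrix. The distance from any column to the span of the others is the absolute value of a standard Gaussian, and $s_{\min}$ is at least the least such distance divided by $\sqrt{K'}$. So $s_{\min}(U^TZ)\ge n^{-2}$ with high probability, while the rounding error has norm at most $n$.

Put $t=\lceil\log_2(n^{10}/\varepsilon)\rceil$ and query the columns of $\Omega,A\Omega,\dots,A^t\Omega$. These are $O(K\ell)$ vectors with $O(\ell^2)$-bit entries. Choose a good matrix $A'$ consistent with the answers, if there is one, and output its spectral data.

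Suppose that $A$ is good. Let $(\lambda_k,x_k)$ be its $k$th eigenpair, with $k\le K$. There is a vector $a$ with $\|a\|\le1$ such that $U^T\Omega a$ is the $k$th coordinate vector. Since $|\lambda_{K'+1}|\le|\lambda_k|/2$,
$$\|\lambda_k^{-t}A^t\Omega a-x_k\|\le2^{-t}n^6.$$
As $(A-A')A^t\Omega=0$ and $\|A-A'\|\le n$, we obtain $\|(A'-\lambda_k)x_k\|\le\varepsilon n^{-3}$.

By (3.1), every eigenvalue of $A'$ other than the $k$th is at distance at least $1$ from $\lambda_k$. So the $k$th eigenpairs of $A$ and $A'$ agree, up to sign, to within $2\varepsilon n^{-3}$. After the noise is added, the total variation distance is at most $K(n+1)n^{-3}=o(1)$. ∎

## 5. Products with the random matrix

Now let $1\le d\le w\le n/2$. Call the vertices $1,\dots,w$ *rows* and the vertices $w+1,\dots,2w$ *columns*. For $d\le u\le w$, put
$$I_u=\{u+w-d+1,\dots,u+w\}.$$
The pairs $\{u,j\}$ with $j\in I_u$ are *critical at $u$*. Each vertex belongs to at most $d$ critical pairs.

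Let $P$ be the law of the graph, and $P^u$ its law after the critical pairs at $u$ are deleted. For $u>d$, this deletion makes $u$ and $u-d$ interchangeable. The next theorem holds for every query matrix $V$, which will let us handle adaptivity.

**Theorem 8.** *Let $V$ be an $n\times K$ integer matrix with entries less than $2^b$ in absolute value. If $P(AV=Y)\ge4^{-nB}$, then*
$$\sum_{u=d}^w\Big(1-\frac{P^u(AV=Y)}{P(AV=Y)}\Big)_+=O\Big(\big(d^2+d\sqrt{nB}\big)B^5\log n\Big).$$

Fix $V$, with rows $V_i$. For a pair $e=\{i,j\}$, let $V_e=V_{ij}$ be the $n\times K$ matrix with $V_j$ in row $i$, with $V_i$ in row $j$, and with zeros elsewhere. A graph with edge set $x$ has
$$AV=\varphi(x):=\sum_{e\in x}V_e.$$

If $S$ is a set of vertices, or a set of pairs, put
$$X_S=\sum_{f\in S}\xi_fV_f,\qquad |z|_S=d_{TV}(X_S,X_S+z),$$
where the $\xi_f$ are independent Bernoulli$(p)$ variables. The function $|\cdot|_S$ is even and subadditive, and it can only decrease when $S$ grows.

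The rows of $V$ have at most $2^B$ subset sums. So the entropy $H(X_S)$, in nats, is at most $B$ for a set of vertices. It is at most $kB$ for a set of pairs that spans $k$ vertices.

If $\xi$ is Bernoulli$(p)$ and independent of $X$, then
$$H(X+\xi z)-H(X)=I(\xi;X+\xi z)\ge2pq\,d_{TV}(X,X+z)^2.\tag{5.1}$$
This is Pinsker's inequality, applied to the laws of $X$ and $X+z$ against their mixture.

We now sort the rows into a sequence of *bins*. Process them in the order $w,w-1,\dots,1$. Place $u$ in the first bin $T$ that is empty or currently has $|V_u|_T>1/10$. By (5.1), each addition to a nonempty bin raises $H(X_T)$ by more than $pq/50$. So every bin has at most
$$\beta=\lceil50B/(pq)\rceil+1$$
elements. Treat the columns in the same way, in increasing order and with separate bins.

Group consecutive bins, $100\beta^4$ at a time, into *batches* $R_1,R_2,\dots$ of rows and $C_1,C_2,\dots$ of columns. Each batch has at most $L=100\beta^5=O(B^5)$ vertices. Let $t(i)$ be the index of the batch containing $i$.

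For $e=\{u,j\}$ critical at $u$, and for $g<t(u)$ and $h<t(j)$, define the *block* $S(e,g,h)$ to be the set of eligible pairs in
$$\big(\{u\}\times(C_h\setminus I_u)\big)\ \cup\ \big(R_g\times\{j\}\big)\ \cup\ \big(R_g\times C_h\big).$$
It contains no pair that is critical at $u$. Nevertheless, it can imitate the edge $e$.

**Lemma 9.** *If $C_h\cap I_u=\emptyset$, then $|V_e|_{S(e,g,h)}\le3/10$.*

*Proof.* Let $S_0$ be the set of eligible pairs in $R_g\times C_h$. Adding them one at a time, and using (5.1) and monotonicity, gives
$$\sum_{f\in S_0}|V_f|_{S_0}^2\le\frac{2LB}{2pq}\le L\beta.$$
By Cauchy–Schwarz, $\sum_{f\in S_0}|V_f|_{S_0}\le L^{3/2}\beta^{1/2}=1000\beta^8$. There are $10^4\beta^8$ ways to choose a bin of $R_g$ and a bin of $C_h$. So some choice contributes at most $1/10$ to this sum.

Let $T$ be the contents of the chosen row bin when $u$ was placed, and $T'$ the contents of the chosen column bin when $j$ was placed. Both bins were passed over, so
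$$|V_u|_T\le1/10,\qquad|V_j|_{T'}\le1/10.$$
For $r\in T$ and $c\in T'$ we have $u<r<c<j\le u+w$. Thus all pairs in $T\times\{j\}$, $\{u\}\times T'$ and $T\times T'$ are eligible.

We couple two copies of the edge indicators on the block. On $T\times\{j\}$, couple them so that their differences $a_r\in\{0,\pm1\}$ satisfy $\sum_ra_rV_r=V_u$ with probability at least $9/10$. Independently, couple them on $\{u\}\times T'$ so that the differences satisfy $\sum_ca'_cV_c=V_j$ with probability at least $9/10$. When both relations hold, a comparison of rows $u$, $j$, $r$ and $c$ gives
$$\sum_ra_rV_{rj}+\sum_ca'_cV_{uc}-\sum_{r,c}a_ra'_cV_{rc}=V_e.\tag{5.2}$$

For all $a$ and $a'$, subadditivity gives $\big|\sum_{r,c}a_ra'_cV_{rc}\big|_{S_0}\le1/10$. Conditionally on the first two couplings, we can therefore couple the indicators on $S_0$ so that $X_{S_0}$ changes by $-\sum_{r,c}a_ra'_cV_{rc}$ with probability at least $9/10$. Let the two copies agree on the rest of the block.

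Each copy has the product law. By (5.2), their images under $\varphi$ differ by $V_e$ with probability at least $7/10$. ∎

A constant loss for each of $d$ edges would be too much. We avoid it by comparing the number of ways to make a trade with the number of ways to undo it. For a set $S$ of pairs and a matrix $z$, let $f$ be the mass function of $X_S$, and define
$$W^\pm_{S,z}(x)=\min\Big\{1,\frac{f(\varphi(x\cap S)\pm z)}{f(\varphi(x\cap S))}\Big\}.$$
Both weights have mean $1-|z|_S$ under the product law.

**Lemma 10.** *Let $\nu$ be the product Bernoulli$(p)$ law on a set of pairs. For $1\le i\le k\le d$, let $z_i$ be a matrix and $(S_{ig})_g$ a finite family of subsets of this set. Suppose that each $S_{ig}$ meets at most two members of each family. Put*
$$a_i^\pm=\sum_gW^\pm_{S_{ig},z_i},\qquad\rho_i=\min\Big\{1,\frac{(a_i^+-2d)_+}{a_i^-+2d}\Big\}.$$
*Then, for every $Y$,*
$$\nu(\varphi=Y)\ge\mathbb E_\nu\Big[\mathbf 1\Big\{\varphi+\sum_iz_i=Y\Big\}\prod_i\rho_i\Big].$$

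*Proof.* For a single $S$ and $z$, give a pair $x,x'\subseteq S$ the mass
$$\frac{\nu_S(x)\,\nu_S(x')\,\mathbf 1\{\varphi(x')=\varphi(x)+z\}}{\max\{f(\varphi(x)),f(\varphi(x'))\}},$$
where $\nu_S$ is the marginal on $S$. The two marginals of this measure are $W^+_{S,z}\nu_S$ and $W^-_{S,z}\nu_S$.

Call $\mathbf g=(g_1,\dots,g_k)$ *admissible* if the sets $S_{ig_i}$ are pairwise disjoint. For such $\mathbf g$, let $\Gamma_{\mathbf g}$ be the product of the above measures on these sets, with $x=x'$ distributed according to $\nu$ elsewhere. Its marginals are $\nu\prod_iW^+_{S_{ig_i},z_i}$ and $\nu\prod_iW^-_{S_{ig_i},z_i}$.

The chosen sets meet at most $2d$ members of any family. So on the support of $\Gamma_{\mathbf g}$,
$$\varphi(x')=\varphi(x)+\sum_iz_i,\qquad0<a_i^-(x')\le a_i^-(x)+2d.$$
Consider
$$Q=\sum_{\mathbf g\text{ admissible}}\ \sum_{x,x'}\Gamma_{\mathbf g}(x,x')\,\frac{\mathbf 1\{\varphi(x')=Y\}}{\prod_ia_i^-(x')}.$$
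Summing over $x$ and then over $\mathbf g$ gives $Q\le\nu(\varphi=Y)$.

For a lower bound, replace $a_i^-(x')$ by $a_i^-(x)+2d$ and sum over $x'$. When the $g_i$ are chosen in turn, admissibility excludes at most $2d$ choices at each step. Hence
$$\sum_{\mathbf g\text{ admissible}}\prod_iW^+_{S_{ig_i},z_i}(x)\ge\prod_i(a_i^+(x)-2d)_+,$$
and the lemma follows. ∎

The sums $a^\pm$ must remain close to their common mean after conditioning on $AV=Y$. We use two standard facts. The first is the relative entropy form of Shearer's inequality (see [5]).

**Lemma 11.** *Let $P$ be a product law on a finite space, let $\mu\ll P$ be a probability law, and put $\kappa(S)=\mathrm{KL}(\mu_S\|P_S)$ for a set $S$ of coordinates.*

1. *If each coordinate lies in at most $k$ of the sets $S_i$, then $\sum_i\kappa(S_i)\le k\,\mathrm{KL}(\mu\|P)$.*
2. *If $a$ is a sum of $m$ functions with values in $[0,1]$ that depend on disjoint subsets of $S$, then $\mathbb E_\mu|a-\mathbb E_Pa|\le\sqrt{m(\kappa(S)+1)}$.*

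*Proof.* Expand $\kappa(S_i)$ by the chain rule, in a fixed order of the coordinates. By convexity, each term can only grow if we condition on all earlier coordinates. Summing gives (1).

The variational formula for relative entropy and Hoeffding's lemma give $t\,\mathbb E_\mu|a-\mathbb E_Pa|\le\kappa(S)+\log2+t^2m/8$ for $t>0$. Optimizing over $t$ gives (2). ∎

*Proof (Theorem 8).* Let $\mu=P(\,\cdot\mid AV=Y)$, so that $\mathrm{KL}(\mu\|P)\le2nB$. We assign a family of blocks to each critical pair $e=\{u,j\}$.

Put $t(e)=\min\{t(u),t(j)\}$. For every $r$, at most $2rLd$ critical pairs have $t(e)\le r$. Give the empty family to those with $t(e)\le4d$. There are at most $8d^2L$ of them.

Every other critical pair lies in a class
$$\mathcal E_m=\{e:\ t(e)>4d,\ \ m<t(e)\le2m\},$$
where $m>2d$ is a power of two. There are $O(\log n)$ nonempty classes, and $|\mathcal E_m|\le\min\{4mLd,\ nd\}$. For $e\in\mathcal E_m$ and a shift $k$ modulo $m$, consider the family
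$$\big(S(e,g,h):\ g,h\in[m],\ h-g\equiv k \pmod m\big),$$
and let $U(e,k)$ be its union.

If $e$ and $e'$ are critical at the same vertex, then $S(e,g,h)$ and $S(e',g',h')$ are disjoint whenever $g\ne g'$ and $h\ne h'$. So each family consists of $m$ disjoint blocks. Also, the families at a common row satisfy the hypothesis of Lemma 10, whatever shifts are chosen.

A pair consisting of a row $r$ and a column $c$ lies in $U(e,k)$ only if it shares a vertex with $e$, or if $t(c)-t(r)\equiv k$. For fixed $m$, it therefore lies in at most $2dm+|\mathcal E_m|\le6mLd$ of these unions. Give each $e$ the family that minimizes $\kappa(U(e,k))$, and call the minimum $\kappa_e$. Averaging Lemma 11(1) over the $m$ shifts gives
$$\sum_{e\in\mathcal E_m}\kappa_e\le12\,dLnB.\tag{5.3}$$

Define $a_e^\pm$ and $\rho_e$ as in Lemma 10, with $z=V_e$. At most $d$ column batches meet $I_u$. So for $e\in\mathcal E_m$, Lemma 9 shows that the common mean $\alpha_e=\mathbb E_Pa_e^\pm$ is at least $\frac7{10}(m-d)\ge m/3$. From the definition of $\rho_e$,
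$$1-\rho_e\le\frac{|a_e^+-\alpha_e|+|a_e^--\alpha_e|+4d}{\alpha_e}.$$
Lemma 11(2), Cauchy–Schwarz and (5.3) now give
$$\sum_{e\in\mathcal E_m}\mathbb E_\mu(1-\rho_e)\le\frac{12d|\mathcal E_m|}m+6\Big(\frac{|\mathcal E_m|}m\sum_{e\in\mathcal E_m}(\kappa_e+1)\Big)^{1/2}=O\big(d^2L+dL\sqrt{nB}\big).\tag{5.4}$$

Finally, fix $u$. A graph with law $P$ is the union of a graph with law $P^u$ and an independent set $J$ of edges critical at $u$. The functions $\rho_e$ at $u$ do not depend on $J$. Apply Lemma 10 with $\nu=P^u$ and the matrices $V_e$, $e\in J$, and average over $J$. Since $0\le\rho_e\le1$, we get
$$\frac{P^u(AV=Y)}{P(AV=Y)}\ge\mathbb E_\mu\prod_{e\text{ critical at }u}\rho_e\ge1-\sum_{e\text{ critical at }u}\mathbb E_\mu(1-\rho_e).$$
Sum over $u$. The pairs with an empty family contribute at most $8d^2L$, and (5.4) bounds each of the $O(\log n)$ classes. ∎

## 6. Counting the inverted pairs

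We begin with the two lower bounds.

*Proof (Theorem 1).* Put $d=\lceil18\delta^{-1}\sqrt n\,B^{-7}\rceil$. Since $\log n\le B\le n^{1/14}$, we have $d=O(\sqrt n\,B^{-7})$, and the bound in Theorem 8 is $O(nB^{-1/2})$.

Take $\lfloor w/(2d)\rfloor$ consecutive intervals of length $2d$ in $[w]$, and let $\mathcal U$ be the union of their second halves. The pairs $\{u-d,u\}$ with $u\in\mathcal U$ are disjoint, and their number $N$ is at least $w/3$ for large $n$.

Generate $\sigma^*$ from a uniform order by exchanging positions $u-d$ and $u$ whenever $\zeta_u=1$. Here $\zeta\in\{0,1\}^{\mathcal U}$ is uniform and independent of that order. Condition on the initial order, and name the vertices by it. Also fix the random seed of the algorithm.

The algorithm is now deterministic, and its transcript $(V,Y)$ of queries and answers is determined by $Y$. So there are at most $2^{nB}$ transcripts. By induction on the queries, a graph produces a given transcript $(V,Y)$ exactly when $AV=Y$.

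Let $T_\zeta$ be the law of the transcript given $\zeta$. Let $T_\zeta^u$ be its law when the critical pairs at position $u$ are deleted. Transcripts with $T_\zeta$-probability below $4^{-nB}$ have total probability at most $2^{-nB}$. Applying Theorem 8 to the others gives
$$\sum_{u\in\mathcal U}d_{TV}(T_\zeta,T_\zeta^u)=O(nB^{-1/2}).$$

Write $\zeta^u$ for $\zeta$ with coordinate $u$ flipped. After the deletion, the vertices at positions $u-d$ and $u$ are interchangeable, so $T^u_\zeta=T^u_{\zeta^u}$. The triangle inequality yields
$$\sum_{u\in\mathcal U}\eta_u=O(nB^{-1/2}),\qquad\eta_u:=\mathbb E_\zeta\,d_{TV}(T_\zeta,T_{\zeta^u}).$$

Put $Z_u=1$ if the output orders the vertices $u-d$ and $u$ correctly, and $Z_u=-1$ otherwise. For a fixed transcript, flipping $\zeta_u$ changes the sign of $Z_u$ and of no other $Z_{u'}$. Hence $|\mathbb EZ_uZ_{u'}|\le\eta_u$ for $u'\ne u$, and
$$\mathbb E\Big(\sum_uZ_u\Big)^2\le N+N\sum_u\eta_u=O(N^2B^{-1/2})=o(N^2).$$

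With high probability, then, both the output and its reversal invert at least $N/3$ of these pairs. Each inverted pair contributes at least $d$ to the footrule. By (2.1),
$$D(\sigma)\ge Nd/6\ge\delta nd/18\ge n^{3/2}B^{-7}.\qquad∎$$

*Proof (Theorem 2).* Feed the output of Lemma 7 to the estimator. This gives a query algorithm with $B=O(K\ell^3)$, which is at most $n^{1/14}$ for large $n$. Its error has the same law as that of the estimator, up to $o(1)$ in total variation. Apply Theorem 1. ∎

The logarithm in Theorem 3 arises because $v$ is flat at its two ends.

*Proof (Theorem 3).* Put $\xi=Ev/\lambda$. For $i<j$, let $\Delta_{ij}=v_i-v_j>0$. By Lemma 6, with high probability the number of inversions in the decreasing order of $y$ lies between the two counts
$$N_\pm=\#\{i<j:\ \xi_j-\xi_i>\Delta_{ij}\pm n^{-9/10}\}.$$

Put $s_{ij}^2=\operatorname{Var}(\xi_j-\xi_i)$. We have $\operatorname{Var}\xi_i=pq\lambda^{-2}\sum_{0<|k-i|<s}v_k^2$, and $\operatorname{Cov}(\xi_i,\xi_j)=O(n^{-2})$. Since $\sum_{k\le s}v_k^2\sim n/4$, it follows that $s_{ij}^2\asymp1/n$ for all pairs, and that
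$$s_{ij}^2\sim\frac{\pi^2q}{2pn}\qquad\text{when }i,j=o(n).$$

Let $\Psi$ be the standard Gaussian tail function. We first evaluate $\Sigma=\sum_{i<j}\Psi(\Delta_{ij}/s_{ij})$. By reflection it is enough to consider pairs with $i+j\le n+1$. Parametrize them by $k=j-i$ and $l=i+j-1$, so that $1\le k<l\le n$ and $k+l$ is odd. The formula for a difference of cosines gives $\Delta_{ij}\asymp kl/n^2$. For $l=o(n)$ it gives
$$\Delta_{ij}\sim\frac{\pi^2kl}{2n^2},\qquad\frac{\Delta_{ij}}{s_{ij}}\sim\gamma kl,\qquad\gamma:=\pi\sqrt{\frac p{2q}}\;n^{-3/2}.$$

For every $l$, the sum over $k$ is $O(\min\{l,n^{3/2}/l\})$. So the values of $l$ outside $[n^{3/4}\log n,\ n/\log n]$ contribute $O(n^{3/2}\log\log n)$. Inside this range, $\gamma l\to0$ and $\gamma l^2\to\infty$ uniformly. The sum over $k$ of the required parity is then
$$\frac{1+o(1)}{2\gamma l}\int_0^\infty\Psi=\frac{1+o(1)}{2\gamma l\sqrt{2\pi}}.$$
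Summing over $l$ and counting both ends, we find
$$\Sigma\sim\frac{\log n}{4\gamma\sqrt{2\pi}}=\frac1{4\pi^{3/2}}\sqrt{\frac qp}\;n^{3/2}\log n.$$

Call a pair *close* if $\Delta_{ij}\le n^{-1/2}\log n$. There are $O(n^{3/2}\log^2n)$ close pairs. The other pairs contribute $o(1)$ to $\Sigma$, and by Hoeffding's inequality they contribute nothing to $N_\pm$ with high probability. We discard them.

The variable $\xi_j-\xi_i$ is a sum of independent centred terms of size $O(1/n)$. By the Berry–Esseen theorem, the pair $(i,j)$ is counted in $N_\pm$ with probability
$$\Psi(\Delta_{ij}/s_{ij})+O(n^{-2/5}).$$
This remains true if we condition on any four entries of $E$. In particular, $\mathbb EN_\pm=\Sigma+o(n^{3/2})$.

The indicators of two disjoint pairs are independent given the four entries of $E$ that join them. So their covariance is $O(n^{-2/5})$. Each pair meets $O(n)$ others, and hence
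$$\operatorname{Var}N_\pm=O\big(n^{5/2}\log^2n+n^{13/5}\log^4n\big)=o(n^3).$$
Thus $N_\pm/\Sigma\to1$ in probability. Since $\Sigma=o(n^2)$, the decreasing order of $y$ is the better of the two orientations. ∎

Our last proof refines the ordering by degrees that is discussed in [14].

*Proof (Theorem 4).* Query the all-ones vector, and choose a vertex $o$ of least degree. Two more queries give its neighbourhood, and the number $\operatorname{codeg}(o,j)$ of its common neighbours with each $j$.

With probability $1-O(n^{-2})$, all degrees and codegrees are within $O(\sqrt{n\log n})$ of their means. The complementary event adds $O(1)$ to $\mathbb ED$. On the good event, $o$ is within $O(\sqrt{n\log n})$ of an end. We bound the error on the part of this event where it is the left end. The other part is symmetric.

Up to errors $O(\sqrt{n\log n})$, we have $\deg(j)/p=s+\min\{j,n-j\}$, and $\operatorname{codeg}(o,j)/p^2=\min\{s,n-j\}$ for $j\ne o$. Define $h(o)=1$, and otherwise
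$$h(j)=\deg(j)/p-2\operatorname{codeg}(o,j)/p^2+s.$$
Then $|h(j)-j|\le\Delta:=C\sqrt{n\log n}$ for all $j$.

Put $g(j)=\deg(j)/p-s$ if $h(j)\le s$, and $g(j)=3s-\deg(j)/p$ otherwise. Define $g^*$ in the same way, but using the condition $j\le s$. Both functions are within $O(\Delta)$ of $j$, and they agree unless $|j-s|\le\Delta$.

Let $m=n/K$, so that $\Delta=o(m)$. For $t$ in the grid $s+(\mathbb Z+\frac12)m$, we therefore have
$$T_t:=\{j:g(j)>t\}=\{j:g^*(j)>t\}.$$
Query the indicators of the $K+O(1)$ sets with $-2m\le t\le n+2m$.

If $h(i)<s-\Delta$, choose the grid point $t$ with $m\le h(i)+s-t<2m$. Estimate the position of $i$ by
$$\hat\imath=(A\mathbf 1_{T_t})_i/p-|T_t|+s+1.$$
The set $T_t$ contains all $s-i+1$ vertices $j\ge i+s$. Its other members, apart from $i$, lie in $J=\{j\ne i:t-m<j<i+s\}$, which has size $O(m)$. Hence
$$\hat\imath-i=\frac1p\sum_{j\in J}E_{ij}\mathbf 1\{g^*(j)>t\}+O(1).\tag{6.1}$$

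For each $i$, only $O(1)$ deterministic values of $t$ can occur. Fix one, and consider the sum in (6.1) without any conditioning. If we compute each $g^*(j)$ ignoring the edge $\{i,j\}$, the indicators become independent of row $i$. The sum then has second moment $O(m)$. This modification changes an indicator only when $\deg(j)$ takes one of $O(1)$ specified values, which has probability $O(n^{-1/2})$. So the expected error for $i$ on our event is $O(\sqrt m+m/\sqrt n)=O(\sqrt m)$.

Treat the vertices with $h(i)>s+\Delta$ symmetrically, using the complements of the sets $T_t$. For the remaining $O(\Delta)$ vertices, put $\hat\imath=h(i)$. On our event, $\sum_i|\hat\imath-i|$ has expected contribution
$$O(n\sqrt m+\Delta^2)=O(n^{3/2}/\sqrt K).$$

Finally, let $\sigma$ sort the estimates. Sorting minimizes $\sum_i|\hat\imath-\sigma(i)|$ over all permutations, so the footrule of $\sigma$ is at most $2\sum_i|\hat\imath-i|$. Apply (2.1). ∎

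## 7. Final remarks

The exponent $9/5$ of [14] improves to $3/2$ with no change to the algorithm. No method limited to $n^{o(1)}$ leading eigenpairs or matrix–vector products, at $n^{o(1)}$ bits of precision, can lower it further. In this sense the single eigenvector of [14] is as good as any subpolynomial number of them.

We have not determined the dependence on the number of products. For queries with $O(\log n)$-bit entries and $K\le n^{1/15}$, Theorems 1 and 4 place the optimal error between $n^{3/2}K^{-7}$ and $n^{3/2}K^{-1/2}$, up to logarithmic factors. We expect the upper bound to be the truth. Most of the loss comes from the batch size $B^5$ needed in Lemma 9.

Theorem 2 makes no claim about eigenvectors known to infinite precision. All our results keep $p$ fixed, and we leave the sparse case open.

## References

[1] E. Abbe, J. Fan, K. Wang and Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, *Ann. Statist.* 48 (2020).

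[2] J. Atkins, E. Boman and B. Hendrickson, A spectral algorithm for seriation and the consecutive ones problem, *SIAM J. Comput.* 28 (1998).

[3] T. T. Cai and R. Ma, Matrix reordering for noisy disordered matrices: optimality and computationally efficient algorithms, *IEEE Trans. Inform. Theory* 70 (2024).

[4] P. Diaconis and R. Graham, Spearman's footrule as a measure of disarray, *J. Roy. Statist. Soc. B* 39 (1977).

[5] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, A tail bound for read-$k$ families of functions, *Random Structures Algorithms* 47 (2015).

[6] C. Giraud, Y. Issartel and N. Verzelen, Localization in 1D non-parametric latent space models from pairwise affinities, *Electron. J. Stat.* 17 (2023).

[7] N. Halko, P.-G. Martinsson and J. Tropp, Finding structure with randomness, *SIAM Review* 53 (2011).

[8] Y. Issartel, C. Giraud and N. Verzelen, Minimax optimal seriation in polynomial time, arXiv:2405.08747.

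[9] J. Janssen, N. Lin and A. Smith, Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates, arXiv:2605.27172.

[10] J. Janssen and A. Smith, Reconstruction of line-embeddings of graphons, *Electron. J. Stat.* 16 (2022).

[11] B. McKay, Asymptotics for symmetric 0-1 matrices with prescribed row sums, *Ars Combin.* 19A (1985).

[12] J. Mineka, A criterion for tail events for sums of independent random variables, *Z. Wahrsch. Verw. Gebiete* 25 (1973).

[13] A. Natik and A. Smith, Consistency of spectral seriation, arXiv:2112.04408.

[14] I. Rocha, J. Janssen and N. Kalyaniwalla, Recovering the structure of random linear graphs, arXiv:1704.03189.

[15] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *STOC* (2018).

[16] X. Sun, D. Woodruff, G. Yang and J. Zhang, Querying a matrix through matrix-vector products, arXiv:1906.05736.

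[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] B. Yu, Assouad, Fano, and Le Cam, in *Festschrift for Lucien Le Cam*, Springer, 1997.
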